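# Consistent Estimation of the Signal Dimension from Adversarially Corrupted Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We estimate the dimension $r$ of the signal subspace from $n$ observations in $\mathbb R^p$, with $r$ fixed and $p/n\to c\in(0,\infty)$, after an adversary has inspected the sample and replaced a fraction $\varepsilon$ of it. Under fourth moment assumptions, an estimator based on a convex program tolerates $o(n)$ replacements whenever the signal eigenvalues exceed the classical threshold $\sigma^2\sqrt c$. For Gaussian data with known noise level and bounded $r$, we determine the cost of a fixed fraction $\varepsilon$. As $\varepsilon\to0$, the optimal threshold is $\sigma^2\big(\sqrt c+(1+o(1))\sqrt{2\sqrt c(1+\sqrt c)\,\varepsilon\log(1/\varepsilon)}\big)$. The lower bound applies to all estimators, and an exhaustive search attains it. For bounded signal eigenvalues, the convex program needs a margin of the same order.**

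## I. Introduction

Before projecting data on their principal components, one must decide how many components carry signal. When the dimension $p$ is comparable to the sample size $n$, random matrix theory offers an answer. In white noise of variance $\sigma^2$, a signal eigenvalue produces an isolated sample eigenvalue exactly when it exceeds $\sigma^2\sqrt c$, where $c=\lim p/n$ [1]. In the Gaussian model, a weaker spike cannot be detected consistently [2].

Many estimators exploit this transition, including sequential tests [3], eigengaps [4], information criteria [5], [6] and the bootstrap [7]. Kharouf, Rebafka and Sokolovska [8] introduced the eigenrange and threshold estimators. Their main theorem states that the eigenrange estimator finds the signal dimension with probability tending to one if $\sigma^2$ is known and all signal eigenvalues exceed $\sigma^2\sqrt c$.

That guarantee needs every observation to follow the model. A single spurious observation of large norm adds an isolated eigenvalue and changes the count. Robust spectral methods exist for heavy tails [9], [10], for mean-shift contamination [11], and for anomalies when the signal eigenvalues are of order $p$ [12].

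The closest work on worst-case corruption near a spectral threshold is that of Ding, d'Orsi, Hua and Steurer [13] on community detection and $\mathbb Z_2$ synchronization; see also [14], [15]. They tolerate a fraction of corrupted nodes that depends on the distance to the threshold, and they show that some such dependence is necessary. To our knowledge, the exact dependence has not been determined for a spiked covariance model.

We strengthen the theorem of [8] by letting an adversary replace $\varepsilon n$ observations after seeing the whole sample. *Under fourth moment assumptions, its condition on the signal remains sufficient for any $o(n)$ replacements* (Theorem 1). Our main result concerns Gaussian data with known $\sigma^2$ and bounded signal dimension. Put

$$\delta(\varepsilon)=\sqrt{2\sqrt c\,(1+\sqrt c)\,\varepsilon\log(1/\varepsilon)}.\tag{1}$$

*Letting first $n\to\infty$ and then $\varepsilon\to0$, the threshold for consistent estimation is $\sigma^2\big(\sqrt c+(1+o(1))\delta(\varepsilon)\big)$* (Theorems 2 and 3).

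Section II defines the estimators and proves their consistency. Section III proves the matching lower bound, and Section IV concludes.

## II. Robust estimators of the signal space dimension

We first treat a known noise level and normalize $\sigma^2=1$. Section II-D deals with an unknown one. Throughout, "w.h.p." means with probability tending to one as $n\to\infty$.

### A. Spiked population model with corruption

The clean $n\times p$ matrix $X$ has i.i.d. rows $\mathbf s+\mathbf e$, and $p/n\to c\in(0,\infty)$. The noise $\mathbf e$ has i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment. The signal $\mathbf s$ is centered and independent of $\mathbf e$, and $\mathbb E\|\mathbf s\|^4$ is bounded. Its covariance has fixed rank $r$ and fixed nonzero eigenvalues $\alpha_1\ge\dots\ge\alpha_r$. In this section $\alpha_r>\sqrt c$, and conditions on the $r$-th eigenvalue are void when $r=0$. The model is *Gaussian* if $\mathbf s$ and $\mathbf e$ are Gaussian.

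We observe an *$\varepsilon$-corruption* of $X$, that is, any matrix $Y$ that differs from $X$ in at most $\varepsilon n$ rows. The bound $\varepsilon$ is known. An estimator $\hat r$ is *$\varepsilon$-consistent* if

$$\mathbb P\big(\hat r(Y)=r\text{ for every }\varepsilon\text{-corruption }Y\text{ of }X\big)\longrightarrow1 .$$

Let $b=(1+\sqrt c)^2$ and $\phi(x)=(1+x)(1+c/x)$, so that $\phi(x)-b=(x-\sqrt c)^2/x$. We use two facts about an $n\times p$ noise matrix $E$.

**(F1)** The spectral distribution of $E^tE/n$ tends to the Marchenko–Pastur law $\mu_c$. Its largest and $\min(n,p)$-th eigenvalues tend to $(1\pm\sqrt c)^2$ [16].

**(F2)** Suppose that the entries of $E$ have all moments. Let $A$ be deterministic of rank $r$, and let the nonzero eigenvalues of $A^tA/n$ tend to $a_1\ge\dots\ge a_r>\sqrt c$. Then for $j\le r$ the $j$-th eigenvalue of $(A+E)^t(A+E)/n$ tends to $\phi(a_j)$ in probability. This is [17, Theorem 2.2]; ties follow by Weyl's inequality.

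Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X^tX/n$. Truncating the noise and using (F1), (F2) and Weyl's inequality gives, in probability,

$$\lambda_j\to\phi(\alpha_j)\quad(j\le r),\qquad \lambda_{r+1}\to b.\tag{2}$$

For $x\in\mathbb R^n$, let $\|x\|_{[m]}$ be the Euclidean norm of its $m$ largest entries in absolute value. This is a norm. For a standard Gaussian vector $g$,

$$\mathbb E\|g\|_{[m]}^2\le m\big(2\log(n/m)+2\big).\tag{3}$$

Indeed, $\|g\|_{[m]}^2\le ms+\sum_i(g_i^2-s)_+$ and $\mathbb E(g_i^2-s)_+\le2e^{-s/2}$; take $s=2\log(n/m)$.

### B. Two estimation methods when $\sigma^2$ is known

The first method reweights the observations, a standard device in robust estimation [18]. Let

$$\Pi_\varepsilon=\Big\{\pi\in[0,1]^n:\sum_i(1-\pi_i)\le\varepsilon n\Big\},\qquad S_Y(\pi)=\frac1nY^t\operatorname{diag}(\pi)Y .$$

Put $b_n=(1+\sqrt{p/n})^2$. Given $d_n>0$, let $\hat\pi$ minimize

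$$\Psi(\pi)=\sum_j\big(\lambda_j(S_Y(\pi))-b_n-d_n\big)_+$$

over $\Pi_\varepsilon$. This is a semidefinite program. The *convex estimator* is

$$\hat r^{\rm conv}=\#\{j:\lambda_j(S_Y(\hat\pi))>b_n+2d_n\}.$$

The second method searches for a typical Gaussian sample close to $Y$. Fix $\eta\in(0,1)$ and an upper bound $\bar r\ge1$ on $r$, and set

$$\zeta=\frac\eta{10},\quad L=\log\frac1\varepsilon,\quad \kappa=\varepsilon^{1-\zeta/2},\quad \chi=\frac1{1+\sqrt c},\quad \Delta=\frac{2(1+\eta)\varepsilon L}{\chi},$$

$$m=\lceil\varepsilon^{1/2+\zeta}n\rceil,\qquad \nu=\mathbb E\|g\|_{[m]}/\sqrt n .$$

Call a vector *sparse* if it has at most $2\varepsilon n$ nonzero entries. For a matrix $X$, let $G=XX^t/n$ and let $V$ be the span of its $r$ leading eigenvectors. A point $z\in\{b+3j\kappa:1\le j\le2\bar r+1\}$ is *admissible* if its distance to the spectrum of $G$ is at least $\kappa$. We then write $R=(z-G)^{-1}$.

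Let $\mathcal A_r$ be the set of matrices $X$ that satisfy (A1) and, for every admissible $z$, (A2) and (A3).

**(A1)** $\lambda_{r+1}\le b+\varepsilon$ and $\lambda_r\ge b+\Delta$.

**(A2)** Every sparse unit vector $h$ satisfies $|h^tRh-\chi|\le\varepsilon^{\zeta/4}$ and $\|Rh\|\le\varepsilon^{-1/2+\zeta/4}$. Its projection on $V$ has norm at most $L^2\sqrt\varepsilon$.

**(A3)** Let $\|w\|\le L\kappa$, let $h$ be sparse with $\|h\|\le L^3\sqrt\varepsilon$, and suppose that $\xi=Rw-(R-\chi)h$ has norm at least $1/2$. Then
$$\|\xi\|_{[m]}\ge\nu\|\xi\|-\varepsilon^{3/4-2\zeta/5}.$$
If moreover $w\in V$, then $\|\xi\|_{[m]}\le\nu\|\xi\|+\varepsilon^{3/4-2\zeta/5}$.

The *search estimator* $\hat r^{\rm search}$ is the least $r\le\bar r$ such that $Y$ is an $\varepsilon$-corruption of a member of $\mathcal A_r$. It is zero if there is no such $r$.

### C. Consistency

**Theorem 1.** *Assume the model of Section II-A with $\alpha_r>\sqrt c$, and let $\varepsilon=\varepsilon_n\le1/4$.*

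*(a) If $d_n=d$ with $0<3d<\phi(\alpha_r)-b$, there is $\varepsilon_0>0$, depending on $d$ and the model, such that $\hat r^{\rm conv}$ is $\varepsilon_n$-consistent whenever $\varepsilon_n\le\varepsilon_0$. If $\varepsilon_n\to0$, it is $\varepsilon_n$-consistent for every $d_n$ tending to zero slowly enough.*

*(b) In the Gaussian model, it is $\varepsilon_n$-consistent if*
$$n^{2/3}d_n\to\infty,\qquad d_n\ge C_0\,\varepsilon_n\log(1/\varepsilon_n),\qquad \limsup 3d_n<\phi(\alpha_r)-b.$$
*Here $C_0$ depends only on $c$ and on upper bounds for $r$ and $\alpha_1$.*

By (b), for bounded $r$ and $\alpha_1$ a margin $\alpha_r-\sqrt c\ge C\delta(\varepsilon)$ suffices for the convex estimator in the Gaussian model.

*Proof.* Define
$$D_n=\max_{\pi\in\Pi_{2\varepsilon}}\sum_{j\le r}\big(\lambda_j-\lambda_j(S_X(\pi))\big).$$
Every summand is nonnegative. We claim that $\hat r^{\rm conv}=r$ for all corruptions as soon as

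$$\lambda_{r+1}\le b_n+d_n,\qquad\lambda_r>b_n+3d_n,\qquad D_n\le d_n.\tag{4}$$

Let $\pi^*$ be the indicator of the unchanged rows. Then
$$\Psi(\hat\pi)\le\Psi(\pi^*)\le\sum_{j\le r}(\lambda_j-b_n-d_n).$$
The entrywise product $\hat\pi\pi^*$ lies in $\Pi_{2\varepsilon}$, and $S_Y(\hat\pi)\succeq S_X(\hat\pi\pi^*)$. Hence $\lambda_r(S_Y(\hat\pi))>b_n+2d_n$. Also, the first $r$ terms of $\Psi(\hat\pi)$ sum to at least $\sum_{j\le r}(\lambda_j-b_n-d_n)-D_n$. The next term is therefore at most $D_n\le d_n$, which proves the claim.

(a) By (2), it suffices to show that $D_n$ is w.h.p. smaller than any given positive constant once $\varepsilon_0$ is small. As in [13], we take a union bound over submatrices.

Write $X=A+E$ for signal and noise. Let $\Phi(M)$ be $n^{-1/2}$ times the Euclidean norm of the $r$ largest singular values of $M$. By (2), $\Phi(X)\to\Phi_\infty=(\sum_j\phi(\alpha_j))^{1/2}$.

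Fix a small $\iota>0$. By (F1) we can split $E=E'+E''$, where $E'$ has bounded, centered i.i.d. entries of variance within $\iota$ of one, and $\|E''\|\le\iota\sqrt n$ w.h.p. For large $B$, Chebyshev's inequality gives $n^{-1}\sum_i\|\mathbf s_i\|^2\mathbf 1\{\|\mathbf s_i\|^2>B\}\le\iota^2/2$ w.h.p. Hence, for small $\varepsilon'\le\iota$, every set $K$ of $\lceil\varepsilon'n\rceil$ rows has $\|A_K\|\le\iota\sqrt n$.

Condition on $A$. By (F2), applied along subsequences to arbitrary sequences of such sets, the median of $\Phi(A_{K^c}+E'_{K^c})$ is eventually at least $\Phi_\infty-C\iota$, uniformly in $K$. This function of $E'$ is convex and $n^{-1/2}$-Lipschitz. By Talagrand's inequality for bounded independent variables [19], it falls $\iota$ below its median with probability at most $4e^{-c_\iota n}$, where $c_\iota>0$ does not depend on $\varepsilon'$. For small $\varepsilon'$, a union bound gives, w.h.p.,
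$$\min_K\Phi(X_{K^c})\ge\Phi_\infty-C'\iota .$$
Finally, any $\pi\in\Pi_{2\varepsilon_0}$ has at most $2\sqrt{\varepsilon_0}\,n$ entries below $1-\sqrt{\varepsilon_0}$. Taking $2\sqrt{\varepsilon_0}\le\varepsilon'$ yields $D_n\le C''\iota$ w.h.p.

(b) The eigenvalue $\lambda_{r+1}$ is at most the top eigenvalue of $E^tE/n$, which is $b_n+O_{\mathbb P}(n^{-2/3})$ [20]. Let $u_j$ be the left singular vectors of $X$. Ky Fan's principle, applied with the right singular vectors of $X$, gives
$$D_n\le\sum_{j\le r}\lambda_j\|u_j\|^2_{[\lceil2\varepsilon n\rceil]}.$$
Each $u_j$ is uniform on the sphere. By (3) and concentration on the sphere, $D_n\le C(\varepsilon\log(1/\varepsilon)+n^{-4/5})$ w.h.p. For a suitable $C_0$ this is eventually at most $d_n/2$, so (4) holds. ∎

**Theorem 2.** *Fix $c$, $\bar r$ and $\eta\in(0,1)$. There is $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$, the estimator $\hat r^{\rm search}$ is $\varepsilon$-consistent in every Gaussian model with $r\le\bar r$ and*
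$$\alpha_r\ge\sqrt c+(1+\eta)\,\delta(\varepsilon).$$

The theorem follows at once from the next two lemmas. In their proofs, $\varepsilon$ is small, $n$ is large given $\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\to0$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le L^CB$ with $C$ depending only on $c$ and $\bar r$. By (3),

$$\nu^2\le\frac mn\big((1+2\zeta)L+2\big)\lesssim\varepsilon^{1/2+\zeta}.\tag{5}$$

**Lemma 1.** *If $r'<r\le\bar r$, then any $X\in\mathcal A_r$ and $X'\in\mathcal A_{r'}$ differ in more than $2\varepsilon n$ rows.*

*Proof.* Suppose that they agree outside a set $K$ with $|K|\le2\varepsilon n$. Primes refer to $X'$.

By (A1), at most $2\bar r$ grid points are inadmissible for $X$ or $X'$, so some $z$ is admissible for both. By (A2), the blocks $R_{KK}$ and $R'_{KK}$ are positive definite. The matrices $G$ and $G'$ share their block $G_0$ on $K^c$, so block inversion gives

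$$R-R_{\cdot K}R_{KK}^{-1}R_{K\cdot}=(z-G_0)^{-1}\oplus0=R'-R'_{\cdot K}(R'_{KK})^{-1}R'_{K\cdot}.\tag{6}$$

By additivity of inertia, $R$ and $R'$ both have as many negative eigenvalues as $z-G_0$. Thus $G$ and $G'$ have equally many eigenvalues above $z$. It follows that $G$ has more eigenvalues in $[b+\Delta,z)$ than $G'$ has in $(b+\varepsilon,z)$.

Choose $w$ in the span of the former eigenvectors and orthogonal to the latter, with $\|Rw\|=1$. Then $w\in V$ and $\|w\|\le z-b\le L\kappa$. With $z_0=z-b-\varepsilon$ we have $w^tR'w\le\|w\|^2/z_0$. For $\lambda\in[b+\Delta,z-\kappa]$,
$$\frac1{z-\lambda}-\frac1{z_0}=\frac1{(z-\lambda)^2}\cdot\frac{(\lambda-b-\varepsilon)(z-\lambda)}{z_0}.$$
The last factor is concave in $\lambda$. Since $\varepsilon\ll\Delta\ll\kappa$, it is at least $(1-o(1))\Delta$ at both endpoints. Hence $w^t(R-R')w\ge(1-o(1))\Delta$.

Let $h=R_{KK}^{-1}(Rw)_K$ and $h'=(R'_{KK})^{-1}(R'w)_K$, both extended by zeros. By (6),
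$$w^t(R-R')w=h^tRh-h'^tR'h' .$$
This is positive, so (A2) gives $\|h'\|\le2\|h\|$. Since $Rw$ is a unit vector of $V$, (A2) also gives $\|(Rw)_K\|\le L^2\sqrt\varepsilon$. Therefore $\|h\|,\|h'\|\le L^3\sqrt\varepsilon$, and

$$(1-o(1))\Delta\le\chi\big(\|h\|^2-\|h'\|^2\big)+o(\varepsilon).\tag{7}$$

Again by (6), $u=Rw-Rh=R'w-R'h'$ vanishes on $K$. By (A2), $\|u\|=1+o(1)$. The vectors $\xi=u+\chi h$ and $\xi'=u+\chi h'$ have the form required in (A3), for $X$ and $X'$ respectively, and their norms differ by $\tilde O(\varepsilon)$. Use the upper bound of (A3) for $\xi$, the lower bound for $\xi'$, and (5). This gives
$$\|\xi\|_{[m]}^2-\|\xi'\|_{[m]}^2\le\tilde O\big(\varepsilon^{1/4+\zeta/2}\,\varepsilon^{3/4-2\zeta/5}\big)=o(\varepsilon).$$
On the other hand, $h$ and $h'$ are supported on $K$, where $u$ vanishes. So
$$\|\xi\|_{[m]}^2\ge\chi^2\|h\|^2+\Big(1-\frac{|K|}m\Big)\|u\|_{[m]}^2,\qquad\|\xi'\|^2_{[m]}\le\chi^2\|h'\|^2+\|u\|_{[m]}^2 .$$
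Since $\|u\|_{[m]}\le\|\xi\|_{[m]}$, (A3) and (5) now yield
$$\chi^2\big(\|h\|^2-\|h'\|^2\big)\le\frac{2\varepsilon n}m\|\xi\|_{[m]}^2+o(\varepsilon)\le2(1+2\zeta+o(1))\,\varepsilon L .$$
With (7) this gives $1+\eta\le1+2\zeta+o(1)$, a contradiction. ∎

**Lemma 2.** *Under the assumptions of Theorem 2, $X\in\mathcal A_r$ w.h.p.*

*Proof.* We have $\phi(\alpha_r)-b\ge(1+\eta-o(1))\Delta$, so (A1) follows from (2).

The law of $G$ is invariant under orthogonal conjugation. We condition on its eigenvalues and fix one of the finitely many admissible $z$. Let $k=\lceil\varepsilon n\rceil$. We may take the $k$ leading eigenvectors to be the columns of $\Gamma(\Gamma^t\Gamma)^{-1/2}$, with $\Gamma$ an $n\times k$ standard Gaussian matrix, and complete them to a basis uniformly at random. By (F1), $\|\Gamma^t\Gamma/n-I\|\le C\sqrt\varepsilon$ w.h.p. Let $P$ be the projection on the range of $\Gamma$, and let $H=(R-\chi)(I-P)$.

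The limiting spectral law $\mu$ of $G$ has density of order $\sqrt{b-\lambda}$ near $b$, and $\int(b-\lambda)^{-1}d\mu=\chi$. Its upper $\varepsilon$-quantile lies at distance of order $\varepsilon^{2/3}$ from $b$. Consequently, w.h.p.,

$$\operatorname{tr}R^2\le Cn\kappa^{-1/2},\quad\|H\|\le C\varepsilon^{-2/3},\quad\operatorname{tr}H^2\le Cn\varepsilon^{-1/3},\quad|\operatorname{tr}H|\le Cn\varepsilon^{1/3}.\tag{8}$$

*Step 1: quadratic forms.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^N$, where $n/2\le N\le n$, and let $M$ be symmetric. The Hanson–Wright inequality [21], applied to the traceless part of $M$, gives

$$|\omega^tM\omega-\operatorname{tr}M/N|\le C\big(L\sqrt{\varepsilon/n}\,\|M\|_F+L^2\varepsilon\|M\|\big)\tag{9}$$

outside an event of probability $Ce^{-L^2\varepsilon n}$. This allows a union bound over $e^{C\varepsilon Ln}$ vectors. Fix an $\varepsilon^2$-net $\mathcal N$ of the sparse unit vectors with at most that many points.

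Applying (9) to $P$ gives $\|Ph\|\le CL\sqrt\varepsilon$ on $\mathcal N$. Next apply it to $H$ and $H^2$, conditionally on $\Gamma$. By (8) and polarization, for any family of $e^{C\varepsilon Ln}$ unit vectors determined by $\Gamma$, w.h.p.

$$|f^tHf'|\lesssim\varepsilon^{1/3},\qquad\|Hf\|\lesssim\varepsilon^{-1/6}\tag{10}$$

for all $f,f'$ in the family. By the bound on $\|H\|$, these estimates extend from $\mathcal N$ to all sparse unit vectors. Since $R=\chi+(R-\chi)P+H$ and $\|R\|\le1/\kappa$, we get
$$|h^tRh-\chi|\lesssim\varepsilon/\kappa+\varepsilon^{1/3},\qquad\|Rh\|\lesssim\sqrt\varepsilon/\kappa+\varepsilon^{-1/6}.$$
As $V$ lies in the range of $P$, this proves (A2).

*Step 2: the leading part of $\xi$.* Let $w,h,\xi$ be as in (A3). Then $P\xi=RP(w-h)+\chi Ph$, with $\|Ph\|\lesssim\varepsilon$. Hence $P\xi=\Gamma a/\sqrt n$, where $\|a\|=\|P\xi\|+\tilde O(\sqrt\varepsilon)$ and $a$ belongs to
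$$\mathcal T=2L\kappa\,\operatorname{diag}\big((z-\lambda_j)^{-1}\big)_{j\le k}B_k+L^2\sqrt\varepsilon\,B_k .$$
Here $B_k$ is the unit ball of $\mathbb R^k$. The set $\mathcal T$ does not depend on $\Gamma$ and has radius at most $3L$. For a standard Gaussian $g\in\mathbb R^n$ independent of $\Gamma$, put
$$F(\Gamma,g)=\sup_{a\in\mathcal T,\ |s|\le\varepsilon^{3/10}}\Big|n^{-1/2}\|\Gamma a+sg\|_{[m]}-\nu\sqrt{\|a\|^2+s^2}\Big| .$$

We use Schechtman's inequality [22], [21, Theorem 11.1.5]. For a standard Gaussian matrix $\Gamma_0$, a norm $|\cdot|$ bounded by the Euclidean norm, and a set $\mathcal T_0$, it states that
$$\mathbb E\sup_{a\in\mathcal T_0}\big||\Gamma_0a|-\mathbb E|\Gamma_0a|\big|\le C\,\mathbb E\sup_{a\in\mathcal T_0}|g_0^ta|,$$
where $g_0$ is a standard Gaussian vector. With $\Gamma_0=[\Gamma,g]$ and (8), it gives
$$\mathbb EF\lesssim\kappa\sqrt{\operatorname{tr}R^2/n}+\varepsilon\lesssim\kappa^{3/4}.$$
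As $F$ is $3L/\sqrt n$-Lipschitz in $\Gamma$, Gaussian concentration shows that w.h.p.

$$\mathbb E_gF(\Gamma,g)\lesssim\kappa^{3/4}.\tag{11}$$

*Step 3: the lower bound in (A3).* Take an $\varepsilon^2$-net of $\mathcal T$ with at most $e^{C\varepsilon Ln}$ points. For each net point $a^\circ$, let $f$ be the normalized restriction of $\Gamma a^\circ$ to its $m$ largest entries. Apply (10) to these vectors together with $\mathcal N$.

We have $(I-P)\xi=(H+\chi(I-P))w-Hh$. Therefore
$$|f^t(I-P)\xi|\lesssim\kappa\varepsilon^{-1/6}+\varepsilon^{5/6}\lesssim\kappa^{3/4},\qquad\|(I-P)\xi\|\lesssim\varepsilon^{1/3-\zeta/2}.$$
As $\|\xi\|\ge1/2$, the second bound gives $\|\xi\|-\|P\xi\|\lesssim\sqrt\varepsilon$. Choose $a^\circ$ nearest to $a$. By (11), with $s=0$ in the supremum, and since $\nu\sqrt\varepsilon\lesssim\kappa^{3/4}$,
$$\|\xi\|_{[m]}\ge f^t\xi\ge n^{-1/2}\|\Gamma a^\circ\|_{[m]}-\tilde O(\kappa^{3/4})\ge\nu\|\xi\|-\tilde O(\kappa^{3/4}).$$

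*Step 4: the upper bound in (A3).* If $w\in V$, then $(I-P)\xi=-Hh$. Fix $h^\circ\in\mathcal N$. By (10), the component of $Hh^\circ$ along $(I-P)h^\circ$ has length $\tilde O(\varepsilon^{1/3})$.

Given $\Gamma$, the remaining component has a uniformly distributed direction in the orthogonal complement of $h^\circ$ and the range of $P$. This subspace has codimension $k+1$. Represent the direction as the normalized projection of a standard Gaussian vector $g$, one for each $h^\circ$, each independent of $\Gamma$. Outside an event of probability $Ce^{-L^2\varepsilon n}$, the direction is within $\tilde O(\sqrt\varepsilon)$ of $g/\sqrt n$, and
$$F(\Gamma,g)\le\mathbb E_gF+\tilde O(\varepsilon^{4/5}).$$
The last bound holds because $F$ is $\varepsilon^{3/10}/\sqrt n$-Lipschitz in $g$. Take a union bound over $\mathcal N$.

Approximating $h/\|h\|$ by a point of $\mathcal N$, we find that $Hh$ is within $\tilde O(\varepsilon^{5/6})$ of $sg/\sqrt n$, where $0\le s\le\|Hh\|+\varepsilon\le\varepsilon^{3/10}$. By (11),
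$$\|\xi\|_{[m]}\le\nu\sqrt{\|a\|^2+s^2}+\tilde O(\kappa^{3/4})\le\nu\|\xi\|+\tilde O(\kappa^{3/4}).$$
Finally $\kappa^{3/4}=\varepsilon^{3/4-3\zeta/8}$ and $3/8<2/5$, so (A3) holds for small $\varepsilon$. ∎

### D. Robust estimator of the variance $\sigma^2$

Let $\hat\sigma^2$ be the median of $\|y_i\|^2/p$ over the rows $y_i$ of $Y$.

**Proposition 1.** *If $\varepsilon_n\le1/4$, then $\hat\sigma^2\to\sigma^2$ in probability, uniformly over corruptions. For constant $d_n=d$, Theorem 1 remains true when $\hat r^{\rm conv}$ is applied to $Y/\hat\sigma$.*

*Proof.* The squared norm of a clean row, divided by $p$, tends to $\sigma^2$ in probability. So all but $o_{\mathbb P}(n)$ of the unchanged rows give values in any fixed neighborhood of $\sigma^2$, and these rows form a majority. For constant $d$, the proof of Theorem 1 gives the inequalities (4) with a fixed slack. They survive a rescaling by $1+o_{\mathbb P}(1)$. ∎

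## III. Optimality of the margin

Let $\mathbb P_0$ be the law of a standard Gaussian matrix. Let $\mathbb P_\alpha$ be the law of $n$ i.i.d. rows from $\mathcal N(0,I+\alpha vv^t)$, where $v$ is drawn once, uniformly from the unit sphere.

**Theorem 3.** *Fix $c$ and $\eta\in(0,1)$. There is $\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0)$ and*
$$0<\alpha\le\sqrt c+(1-\eta)\,\delta(\varepsilon).$$
*Samples from $\mathbb P_0$ and $\mathbb P_\alpha$ can be coupled so that w.h.p. they have a common $\varepsilon$-corruption. Hence no estimator is $\varepsilon$-consistent both for Gaussian noise and for all Gaussian models with one spike of size $\alpha$.*

The proof represents the spike through a vector spread over many eigenvectors near the spectral edge. Deleting rows on which this vector is large removes the isolated eigenvalue, and the spread hides the deletion. This is a form of quiet planting [23], which we verify by a conditional second moment argument, a method used for spiked models in [24].

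### A. An auxiliary model

Take a unit vector $v\in\mathbb R^p$, a vector $g\in\mathbb R^N$, a number $\beta\in[0,1)$, and an independent standard Gaussian $N\times p$ matrix $Z$. Define

$$X=gv^t+\big(I-\beta gg^t/\|g\|^2\big)^{1/2}Z\,(I-vv^t).\tag{12}$$

Put $S=X^tX/N$ and $T=(T_1,T_2)=(v^tSv,\ v^tS^2v)$.

**Lemma 3.** *Suppose that $p/N\to c$, that $\|g\|^2/N\to t$, and that the parameter in (12) tends to $\beta\in[0,1)$. Assume that*
$$Q(x)=x^2-(t-1-c\beta)x+c\beta$$
*has real roots $0\le\alpha_-\le\alpha_+$ with $\alpha_-<\sqrt c$. Then, in probability,*
$$T\to\big(t,\ t^2+tc(1-\beta)\big),\qquad\lambda_1(S)\to\phi\big(\max(\alpha_+,\sqrt c)\big).$$
*The other eigenvalues are uniformly within $o_{\mathbb P}(1)$ of deterministic numbers that depend only on $N$ and $p$.*

*Proof.* Rotate $v$ and $g$ onto the first coordinate axes. Then $S=(0\oplus W)+yy^t$. Here $NW$ is a white Wishart matrix of size $p-1$ with $N-1$ degrees of freedom, and $y=(\|g\|,\sqrt{1-\beta}\,\xi)/\sqrt N$ with $\xi$ an independent standard Gaussian vector. This gives the limit of $T$.

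Interlacing and (F1) place all nonzero eigenvalues, except possibly the largest and the smallest, uniformly close to the Marchenko–Pastur quantiles. The two remaining ones solve $y^t(z-0\oplus W)^{-1}y=1$. The left side decreases between its poles. For $z>0$ outside the support of $\mu_c$, it tends to
$$f(z)=\frac tz+c(1-\beta)\int\frac{d\mu_c(\lambda)}{z-\lambda}.$$
Such a point is $z=\phi(x)$ with $x$ real and $|x|>\sqrt c$. The Stieltjes transform of $\mu_c$ is

$$\int\frac{d\mu_c(\lambda)}{\phi(x)-\lambda}=\frac1{x+c},\tag{13}$$

so $1-f(\phi(x))=Q(x)/(x\phi(x))$. The signs for $x>\sqrt c$ give the limit of $\lambda_1$. Points $0<z<(1-\sqrt c)^2$ correspond to $x<0$, where $f>1$. Thus the smallest nonzero eigenvalue tends to $(1-\sqrt c)^2$. ∎

Let $\mathbb M(t,\beta)$ be the law of $(X,v)$ in (12) when $v$ is uniform and $g\sim\mathcal N(0,tI)$. Its density with respect to $\mathbb P_0\otimes dv$ is

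$$\Lambda_{t,\beta}(T)=t^{-N/2}(1-\beta)^{-(p-1)/2}\exp\Big\{\frac N2\Big[\Big(1-\frac1t\Big)T_1-\frac\beta{1-\beta}\,\frac{T_2-T_1^2}{T_1}\Big]\Big\}.\tag{14}$$

For $N=n$, the $X$-marginal of $\mathbb M(1+\alpha,0)$ is $\mathbb P_\alpha$.

### B. Proof of Theorem 3

We use Marton's inequality [25]. If $\mathbb P$ is a product law on $N$ rows, any law $\mathbb Q$ can be coupled with it so that the expected number of differing rows is at most $\sqrt{N\,\mathrm{KL}(\mathbb Q\|\mathbb P)/2}$. In particular, suppose that $N\le n$ and that, after removal of mass $o(1)$, $\mathbb Q$ has density at most $e^{o(n)}$ with respect to $\mathbb P$. Then there is a coupling with $o_{\mathbb P}(n)$ differing rows.

*Step 1: parameters.* In this step $o(1)$ refers to $\varepsilon\to0$. Let $\zeta=\eta/10$, $q=2(1-\zeta)\varepsilon$ and $\ell^2=(1-2\zeta)L$. For a standard normal variable $x$, let
$$\psi(x)=\frac qM\min\{1,(|x|-\ell)_+\},$$
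where $M$ is chosen so that $\mathbb E\psi(x)=q$. Gaussian tail bounds give
$$M=\varepsilon^{1/2-\zeta+o(1)},\qquad\psi\le\tfrac12,\qquad q_2:=\mathbb E[x^2\psi(x)]=(1+o(1))q\ell^2 .$$
Set
$$\theta=\frac{1-q_2}{1-q},\quad c'=\frac c{1-q},\quad\gamma=\sqrt c-\sqrt\varepsilon,$$
$$t'=(1+\gamma)^2,\quad\beta'=\frac{\gamma^2}{c'},\quad t=\frac{t'}\theta,\quad\beta=\frac{\gamma^2}{c\theta}.$$
Since $1-\theta\sim q\ell^2\ll\sqrt\varepsilon$, we have $\beta<1$.

The polynomial of Lemma 3 for $(t',\beta',c')$ is $(x-\gamma)^2$. For $(t,\beta,c)$ it satisfies
$$\theta Q(x)=(x-\gamma)^2-(1-\theta)x(1+x).$$
Its smaller root lies in $(0,\gamma)$. Its larger root is
$$\alpha_+=\sqrt c+\big(\sqrt{(1-\zeta)(1-2\zeta)}+o(1)\big)\delta(\varepsilon)>\sqrt c+(1-\eta)\delta(\varepsilon).$$

It suffices to treat $\alpha=\alpha_+$. For smaller $\alpha$, apply to both coupled matrices the map $X\mapsto\sqrt{\alpha/\alpha_+}\,X+\sqrt{1-\alpha/\alpha_+}\,Z$, with the same fresh Gaussian matrix $Z$.

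Let $\varphi_s$ be the $\mathcal N(0,s)$ density, and define
$$F(x)=\frac{(1-\psi(x/\sqrt t))\,\varphi_t(x)}{(1-q)\,\varphi_{t'}(x)},\qquad\tau=\int(F-1)^2\varphi_{t'} .$$
The density $F\varphi_{t'}$ is even and has variance $t'$. In $L^2(\varphi_{t'})$, the distance from $\varphi_t/((1-q)\varphi_{t'})$ to $1$ is $O(\varepsilon L)$. The term containing $\psi$ has squared norm at most $(q/M)^2e^{-(1+o(1))\ell^2/2}$. Hence

$$\tau\le\varepsilon^{3/2+\zeta+o(1)}.\tag{15}$$

From now on $\varepsilon$ is fixed, $o(\cdot)$ refers to $n\to\infty$, and $\iota_n\to0$ sufficiently slowly.

*Step 2: replacing $\mathbb P_\alpha$ by $\mathbb M(t,\beta)$.* Take $N=n$. By Lemma 3, under both laws all eigenvalues of $S$ are w.h.p. within $\iota_n$ of the same deterministic list. Call this event $\mathcal D$.

Let $\mathcal L(X)=\int\Lambda_{t,\beta}\,dv$ and $\mathcal L_\alpha(X)=\int\Lambda_{1+\alpha,0}\,dv$. Let $\tilde{\mathcal L}$ be the first integral restricted to those $v$ for which $T$ is within $\iota_n$ of its limit under $\mathbb M(t,\beta)$. These three functions depend only on the eigenvalues of $S$.

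If $X,X^\circ\in\mathcal D$ have the same singular vectors, then $T(X,v)-T(X^\circ,v)=O(\iota_n)$ uniformly in $v$. By (14), for all $X,X^\circ\in\mathcal D$,
$$\tilde{\mathcal L}(X)\,\mathcal L_\alpha(X^\circ)\le e^{o(n)}\mathcal L_\alpha(X)\,\mathcal L(X^\circ).$$
Integrating over $X^\circ\in\mathcal D$ against $\mathbb P_0$ gives $\tilde{\mathcal L}\le e^{o(n)}\mathcal L_\alpha$ on $\mathcal D$.

Thus the $X$-marginal of $\mathbb M(t,\beta)$ is within $o(1)$, in total variation, of a law $f\,\mathbb P_\alpha$, where $f\le e^{o(n)}$ depends only on the spectrum. By rotation invariance, $f$ integrates to one under each of the product laws that make up $\mathbb P_\alpha$. Applying Marton's inequality to each of them couples the $X$-marginal of $\mathbb M(t,\beta)$ with $\mathbb P_\alpha$ up to $o_{\mathbb P}(n)$ rows.

*Step 3: deleting rows.* Draw $(X,v)$ from $\mathbb M(t,\beta)$, so that $g=Xv$. Put each index $i$ in a set $K$ independently with probability $\psi(g_i/\sqrt t)$. Then $|K|/n\to q$ and $\|g_K\|^2/n\to tq_2$ in probability. Condition on any sequence of values of $(K,g_K)$ with these limits, and let $N=n-|K|$.

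The vector $g'=g_{K^c}$ has i.i.d. entries with density $F\varphi_{t'}$. By restricting the column covariance in (12) to $K^c$, we see that $X'=X_{K^c}$ again has the form (12), with vector $g'$ and parameter
$$\beta_N=\frac{\beta\|g'\|^2}{\|g'\|^2+\|g_K\|^2}\longrightarrow\beta(1-q_2)=\beta' .$$
Hence $(X',v)$ has density $\Lambda_{t',\beta_N}(T)\prod_iF((X'v)_i)$, where $\beta_N$ is a function of $T_1$. Below, $S$, $T$ and $\mathbb P_0$ refer to $N\times p$ matrices.

Let $b'=(1+\sqrt{c'})^2$ and $z=(1+\gamma)(1+c'/\gamma)$. Then $z-b'=(\sqrt{c'}-\gamma)^2/\gamma$ is of order $\varepsilon$. Let $\mathcal G$ be the set of pairs $(X',v)$ such that:

- $\lambda_1(S)\le b'+\iota_n$;
- $p^{-1}\log\det(z-S)$ is within $\iota_n$ of $\int\log(z-\lambda)\,d\mu_{c'}$;
- $T$ is within $\iota_n$ of $T^*=\big(t',\ t'^2+t'(c'-\gamma^2)\big)$.

By Lemma 3, $\mathcal G$ holds w.h.p.

*Step 4: a second description of $v$.* Draw $X'$ from $\mathbb P_0$ and $\omega$ uniformly from the sphere, and let $v$ be the normalization of $(z-S)^{-1}\omega$. When $\lambda_1(S)<z$, the conditional density of $v$ is
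$$\Omega(X',v)=\det(z-S)\,\|(z-S)v\|^{-p}.$$
Use (13) and its derivative, with $c'$ in place of $c$, at $x=c'/\gamma$. This gives, in probability,

$$v^t(z-S)v\to\frac{(1+\gamma)(c'-\gamma^2)}\gamma,\qquad\|(z-S)v\|^2\to\frac{c't'(c'-\gamma^2)}{\gamma^2}\le C\sqrt\varepsilon.\tag{16}$$

These limits equal $z-t'$ and $(z-t')^2+t'(c'-\gamma^2)$. So $T\to T^*$ here too, and $\int_{\mathcal G}\Omega\,d\mathbb P_0\,dv\to1$.

On $\mathcal G$, both $\Omega$ and $\Lambda_{t',\beta'}$ are constant up to factors $e^{o(n)}$, and $\Lambda_{t',\beta_N}=e^{o(n)}\Lambda_{t',\beta'}$. The integral of $\Lambda_{t',\beta'}$ over $\mathcal G$ is at most one. It follows that $\Lambda_{t',\beta_N}\le e^{o(n)}\Omega$ on $\mathcal G$. After removal of mass $o(1)$, the law of $X'$ from Step 3 therefore has density at most $e^{o(n)}J$ with respect to $\mathbb P_0$, where
$$J(X')=\int\mathbf 1_{\mathcal G}\,\Omega(X',v)\prod_iF((X'v)_i)\,dv .$$

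*Step 5: the second moment.* Write $\mathbb E_0J^2$ as an integral over $X'$ and two vectors $v,\tilde v$. Replace $X'$ by $OX'$, with $O$ a Haar orthogonal matrix. This changes neither $\mathcal G$ nor $\Omega$. Let $\rho$ be the cosine between $X'v$ and $X'\tilde v$. On $\mathcal G$, both vectors have squared norm $(t'+o(1))N$. We claim that

$$\mathbb E_O\prod_iF((OX'v)_i)\,F((OX'\tilde v)_i)\le e^{o(n)}(1+\tau\rho^2)^N.\tag{17}$$

To see this, consider $N$ i.i.d. centered Gaussian pairs with variances $t'$ and correlation $\rho$. For these pairs the expected product is at most $(1+\tau\rho^2)^N$, by the Hermite expansion of the even function $F$.

Generate the pairs from an $N\times2$ standard Gaussian matrix $\Gamma$. Its polar factor is a Haar frame independent of $\Gamma^t\Gamma$. The event $\|\Gamma^t\Gamma/N-I\|\le N^{-1/4}$ has probability at least $1/2$ for large $N$. On it, the two Gaussian vectors are within $o(\sqrt N)$ of a copy of $(OX'v,OX'\tilde v)$ built from that frame, uniformly in $\rho$. Since $|(\log F)'(x)|\le C(1+|x|)$, the two products differ by a factor $e^{o(n)}$. This proves (17).

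Under $\Omega$ we have $\tilde v=\|(z-S)\tilde v\|\,(z-S)^{-1}\tilde\omega$ with $\tilde\omega$ uniform. On $\mathcal G$, (16) and $\|(z-S)^{-1}S\|\le C/\varepsilon$ give
$$\rho^2\le C\,(v^tS\tilde v)^2\le C\varepsilon^{-3/2}(f^t\tilde\omega)^2 .$$
Here $f$ is a unit vector depending only on $S$ and $v$, and $C$ depends only on $c$.

The even moments of $\sqrt p\,f^t\tilde\omega$ are at most those of a standard normal variable, so $\mathbb E\exp(p(f^t\tilde\omega)^2/4)\le\sqrt2$. By (15), $CN\tau\varepsilon^{-3/2}\le p/4$ if $\varepsilon_0$ is small. With (17), this gives $\mathbb E_0J^2\le e^{o(n)}$.

*Step 6: the coupling.* A sub-probability density whose square has integral at most $A_n$ puts mass at most $1/n$ where it exceeds $nA_n$. So Marton's inequality couples $X'$, given $(K,g_K)$, with a standard Gaussian matrix up to $o_{\mathbb P}(n)$ rows. Filling the rows in $K$ with fresh Gaussian vectors produces an $n\times p$ matrix with law $\mathbb P_0$.

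Combine this with Step 2. The resulting samples from $\mathbb P_0$ and $\mathbb P_\alpha$ differ in at most $qn+o_{\mathbb P}(n)$ rows, which is at most $2\lfloor\varepsilon n\rfloor$ w.h.p. Taking half of the differing rows from each sample gives a common $\varepsilon$-corruption. On that matrix every estimator is wrong for one of the two samples, so the two failure probabilities sum to at least $1-o(1)$. This holds on average over $v$, and hence for some sequence of directions. ∎

## IV. Conclusion

The condition $\alpha_r>\sigma^2\sqrt c$ of [8] remains sufficient for consistent estimation of a fixed signal dimension when $o(n)$ observations are replaced adversarially. For Gaussian data with known variance and bounded $r$, a fixed fraction $\varepsilon$ raises the threshold by $(1+o(1))\sigma^2\delta(\varepsilon)$ as $\varepsilon\to0$, and no estimator does better.

The sharp constant is an asymptotic statement, and our proof does not give a practical value of $\varepsilon_0$. We attain it by exhaustive search, whereas for the convex estimator we prove only the optimal order. Whether a polynomial-time method can attain the constant remains open.
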